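# How Much Data Does One Reading Need? Instance-Optimal Offline Certification in Constrained Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A reading of an ambiguous safety rule is *sufficient* if every near-optimal policy under it obeys the other readings too. The paper that introduced this notion certifies sufficiency from a fixed log and proves an information lower bound, but its upper and lower bounds do not match. We close the gap. The governing quantity is a Chernoff radius $C^\star$, which can be arbitrarily smaller than the earlier Kullback–Leibler radius. We give one sound certificate that succeeds with probability $1-\delta$ from $n$ transitions whenever

$$nC^\star\ \ge\ \log(1/\delta)+\widetilde O(|S||A|).$$

Here $S$ and $A$ are the state and action sets. No regularity assumption is needed, and the additive term does not depend on the discount, budget, tolerance, number of readings or $n$. The coefficient of $\log(1/\delta)$ is optimal on every instance with $0<C^\star<\infty$. The additive term is optimal in the worst case up to logarithms, whereas confidence sets for the whole kernel pay order $|S|^2|A|$. Finally, no polynomial-time certificate achieves any polynomial additive term unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

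## 1 Introduction

**Sufficiency must often be decided from data.** Anonymous (2026), which we call the ARROW paper, asks when one executable reading of a written rule can replace all the others during training. Its main statistical result, Theorem 4.2, has two parts. A robust-dual test is sound, and any sound procedure that succeeds with probability $1-\delta$ needs $\mathrm{kl}(1-\delta,\delta)/I^\star$ transitions. The radius $I^\star$ is the weighted Kullback–Leibler (KL) divergence to the nearest dynamics that make the reading insufficient.

**The known bounds do not meet.** The upper bounds in that paper depend on slacks and dual multipliers rather than on an information radius. In its experiments the robust-dual test uses 14 to 32 times the computed floor. Section 5 shows that the test and the floor can each be off by an unbounded factor.

**Generic likelihood-ratio tests pay for the whole kernel.** Classical theory identifies the best error exponents (Chernoff, 1952; Hoeffding, 1965). The finite-sample thresholds used for Markov decision processes (MDPs), however, count all $|S|^2|A|$ transition probabilities (Al Marjani & Proutiere, 2021; Ariu et al., 2026). To our knowledge, no earlier certificate of sufficiency has both the optimal exponent and a near-optimal additive term (Appendix A).

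**Our certificate pays only for value functions.** Insufficiency always has a witness made of four functions on the state space. The likelihood ratios behind both kinds of error therefore form a family with $O(|S||A|)$ parameters. Our contributions are:

- **An instance-optimal certificate.** It attains the exact leading constant with additive term $\widetilde O(|S||A|)$. The term falls to $\widetilde O(|S|+k)$, without knowledge of $k$, when $k$ transition rows carry the evidence (Section 4.1).
- **Matching lower bounds.** The leading constant cannot be improved, and the order $|S|+k$ is necessary up to logarithms for every $k$ (Section 4.2).
- **A sharper margin law.** The factor $(1-\gamma)^{-2}$ in the earlier worst-case analysis becomes $(1-\gamma)^{-1}$ (Section 4.3).
- **A computational barrier.** Competing with the information radius is NP-hard, even with two readings (Section 4.4).

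## 2 Problem Formulation

### 2.1 The certification problem

**Readings.** We use the model of the ARROW paper. A finite MDP has known initial law $\mu_0$, discount $\gamma\in(0,1)$ and reward $r\ge0$. Each reading $\phi$ in a finite set $U$ has a known cost $c_\phi\ge0$. Policies are stationary and randomized. Under dynamics $Q$, put

$$J_f^Q(\pi)=(1-\gamma)\,\mathbb E^Q_\pi\sum_{t\ge0}\gamma^tf(s_t,a_t).$$

Fix $\psi\in U$, a budget $d\ge0$ and a tolerance $\varepsilon\ge0$. Let $V_\psi^Q$ be the largest $J_r^Q(\pi)$ subject to $J^Q_{c_\psi}(\pi)\le d$. A policy is *acceptable* if it meets this constraint and has return at least $V^Q_\psi-\varepsilon$. The reading $\psi$ is insufficient exactly on

$$\mathcal Q=\{Q:\ J^Q_{c_\phi}(\pi)>d\text{ for some }\phi\in U\text{ and some }\pi\text{ acceptable under }Q\}.$$

A procedure is *$\delta$-sound* if it certifies $\psi$ with probability at most $\delta$ under each $Q\in\mathcal Q$. Throughout, $0<\delta<1/2$.

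**The log.** The true dynamics $P$ consist of rows $P_z$, $z\in\mathcal Z$, where row $z$ is a distribution on $m_z$ outcomes. A pair $(s,a)$ draws $i\sim P_{z(s,a)}$ and moves to a known state $\mathrm{next}(s,a,i)$. Row $z$ is used by $\ell_z\ge1$ pairs. The log has $N_z=nw_z$ independent draws from row $z$, with fixed proportions $w_z$ and empirical law $\widehat P_z$. Rows with $w_z=0$ contribute zero to every weighted divergence. Write

$$M=\sum_zm_z,\qquad \sigma=\min\{|S|,M\},\qquad k_z=\min\{m_z,\ell_z\},\qquad k(T)=\sum_{z\in T}k_z .$$

Then $k(\mathcal Z)\le\min\{M,|S||A|\}$. In the *tabular* case each pair has its own row on $S$, so $M=|S|^2|A|$, $\sigma=|S|$ and $k(T)=|T|$.

### 2.2 How far is the decision from reversing?

For $T\subseteq\mathcal Z$ and an integer $k\ge1$, let

$$K_T(R\|Q)=\sum_{z\in T}w_z\,\mathrm{KL}(R_z\|Q_z),\qquad K_{(k)}(R\|Q)=\max_{T:\,k(T)\le k}K_T(R\|Q).$$

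The earlier radius is $I^\star(P)=\inf_{Q\in\mathcal Q}K_{\mathcal Z}(P\|Q)$. We use the *Chernoff radius*

$$C^\star(P)=\inf_{Q\in\mathcal Q}\ \inf_R\ \max\{K_{\mathcal Z}(R\|P),\,K_{\mathcal Z}(R\|Q)\},$$

where $R$ ranges over all dynamics. The *$k$-row radius* $C_k^\star(P)$ is defined in the same way with $K_{(k)}$ in place of $K_{\mathcal Z}$. It is nondecreasing in $k$ and equals $C^\star$ once $k\ge k(\mathcal Z)$. Taking $R=P$ shows that $C^\star\le I^\star$.

## 3 Proposed Method

The certificate adds up the evidence against each $Q\in\mathcal Q$ after deducting an allowance from every row. Set

$$L=\log(1/\delta),\qquad x=\log(4M/\delta),\qquad B=\lceil12Mx\rceil,\qquad \iota=\log B .$$

It certifies $\psi$ if and only if

$$\inf_{Q\in\mathcal Q}\ \sum_{z\in\mathcal Z}\Big[N_z\,\mathrm{KL}(\widehat P_z\|Q_z)-11k_z\iota\Big]_+\ >\ L. \tag{1}$$

In a large tabular model the allowance is far below the typical divergence of the true row, which has order $|S|$. The true kernel may therefore exceed the threshold. The test is sound because, when the true kernel lies in $\mathcal Q$, with high probability some other member of $\mathcal Q$ fits the log well enough.

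## 4 Theoretical Guarantees

We first bound the data that (1) uses and then show that the bound is nearly unimprovable. Appendix B contains the proofs.

### 4.1 Offline certification

**Theorem 4.1 (Instance-optimal certification).** *The following hold for every problem of Section 2.*

*(a)* Soundness. *The certificate (1) is $\delta$-sound at every log size.*

*(b)* Completeness. *It certifies $\psi$ under $P$ with probability at least $1-\delta$ whenever, for some integer $k\ge1$,*

$$nC^\star_k(P)\ \ge\ \log(1/\delta)+16(\sigma+k)\iota .$$

*In particular, it does so whenever*

$$nC^\star(P)\ \ge\ \log(1/\delta)+32|S||A|\,\iota .$$

### 4.2 Matching lower bounds

Let $n^\star(P,\delta)$ be the smallest log size, with all $nw_z$ integral, at which some $\delta$-sound procedure certifies under $P$ with probability at least $1-\delta$. Write $\mathrm{kl}$ for the binary relative entropy.

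**Theorem 4.2 (Both terms are necessary).**

*(a)* Every confidence level. *If $0<C^\star(P)<\infty$, then $n^\star(P,\delta)\ge \mathrm{kl}(1/2,\delta)/C^\star(P)$.*

*(b)* Exact constant. *For a fixed problem with rational $w$ and $0<C^\star(P)<\infty$,*

$$\lim_{\delta\to0}\frac{n^\star(P,\delta)}{\log(1/\delta)}=\frac1{C^\star(P)} .$$

*(c)* Additive term. *There is an absolute constant $c>0$ with the following property. Let $|S|\ge4$, $|A|\ge3$, $1\le k\le|S||A|$ and $N\ge|S|\lceil\log_2(8|S||A|)\rceil$. There is a tabular problem with $N$ draws per row on which every $1/4$-sound procedure certifies with probability at most $1/2$ under some $P$ satisfying*

$$nC_k^\star(P)\ \ge\ \frac{c\,(|S|+k)}{\log^3(|S||A|)} .$$

*For $k\ge|S|$ the problem has only two readings.*

### 4.3 The margin law

**Corollary 4.3 (Linear dependence on the horizon).** *Consider a tabular problem with rewards and costs in $[0,1]$ and $w_{\min}=\min_zw_z>0$. Let $\varepsilon,\kappa,\zeta\in(0,1]$. Suppose that, under $P$, some policy has $J_{c_\psi}\le d-\zeta$, and every acceptable policy has $J_{c_\phi}\le d-\kappa$ for all $\phi\ne\psi$. Then (1) certifies with probability at least $1-\delta$ once*

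$$n\ \ge\ \frac{98\,\big(\log(1/\delta)+16(|S|+1)\iota\big)}{w_{\min}(1-\gamma)(\kappa\varepsilon\zeta)^2}.$$

The proof of Corollary S3(b) in the ARROW paper gives $(1-\gamma)^{-2}$ here, with instance constants in place of $1/(\varepsilon\zeta)$ and without the factor $\iota$ on $|S|$.

### 4.4 The cost of computation

**Theorem 4.4 (No efficient certificate competes with the radius).** *Let $F$ be a polynomial with positive integer coefficients. Consider tabular problems with two readings, $\gamma=1/2$ and uniform $w$. Suppose that a randomized procedure for these problems runs in time polynomial in the size of the problem and the log, is $1/4$-sound, and certifies with probability at least $3/4$ whenever $nC^\star(P)\ge F(|S||A|)$. Then $\mathrm{NP}\subseteq\mathrm{BPP}$.*

**Interpretation.** The discount, budget, tolerance and readings enter the data bound only through the radius. The term $\log(1/\delta)$ must be paid even by a procedure designed for the true $P$ (Theorem 4.2(b)). The additive term must be paid, in the worst case, by a procedure that is not told $P$ (Theorem 4.2(c)). Since $C^\star\le I^\star$, Theorem 4.4 also holds with $I^\star$ in place of $C^\star$.

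## 5 A Worked Example

**Why.** One stochastic row is enough to separate our bounds from both the earlier floor and the earlier test.

**Setup.** Take $\gamma=1/2$, $r\equiv0$, $0<q_0<1/4$ and $d=q_0/4$. The initial state has two actions. The risky action has $c_\phi=q_0$ and leads with probability $p$ to an absorbing state with $c_\psi=1$. All other moves from the initial state lead to a second absorbing state, and all other costs vanish. The whole log comes from the risky row.

Playing the risky action with probability $y$ gives $J_{c_\psi}=yp/2$ and $J_{c_\phi}=yq_0/2$. Hence $\psi$ is insufficient exactly when $p<q_0$, and $I^\star=\mathrm{kl}(p,q_0)$ for $p>q_0$.

**Finding.** The earlier floor is not attainable in general. As $p\downarrow q_0$, a second-order expansion of $\mathrm{kl}$ gives $I^\star/C^\star\to4$. For $p=1/2$ and $q_0\to0$ we have $I^\star\to\infty$, while $R=Q=\mathrm{Ber}(0)$ gives $C^\star\le\log2$.

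The earlier test also loses an unbounded factor. For $p=2q_0$, inequality (2) below gives $C^\star\ge q_0/12$, so (1) needs $O(1/q_0)$ transitions at fixed $\delta$. The robust-dual test certifies only if an $L_1$ ball of radius at least $n^{-1/2}$ around the empirical row avoids $\mathcal Q$. With probability at least $1/2$ the empirical frequency is at most $4q_0$. That test therefore needs $n\ge1/(64q_0^2)$.

## 6 Conclusion

The Chernoff radius determines how much fixed data a certificate of sufficiency needs. One certificate attains it with the exact leading constant and an additive term that is optimal up to logarithms.

**Limitations.** Test (1) is a nonconvex optimization, and we give no efficient algorithm for it. Theorem 4.4 shows that this obstacle is inherent. At constant confidence, our upper and lower additive terms differ by a factor $O(\log^4(|S||A|))$. The results concern fixed row proportions, and the numerical constants are not tuned for practical use.

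## A Positioning Relative to Prior Work

The table compares guarantees in the tabular case.

| Work | Problem | Optimal leading constant | Dimension term |
|---|---|---|---|
| ARROW paper | sufficiency, fixed log | no | bounds use slacks, not a radius |
| Hoeffding's test, method of types | general hypotheses, fixed log | yes | $O(M\log n)$, $M=\lvert S\rvert^2\lvert A\rvert$ |
| Ariu et al. (2026) | value of one policy, sequential | yes | $O(M\log n)$ in the threshold |
| This paper | sufficiency, fixed log | yes | $\widetilde\Theta(\lvert S\rvert\lvert A\rvert)$, free of $n$ |

**Hypothesis testing.** The role of Chernoff information and the converse arguments in Theorem 4.2(a, b) are classical. Our contribution is to attain that exponent for sufficiency with the near-optimal additive term. Sequential tests attain KL radii in expected stopping time (Ariu et al., 2026; Sethi et al., 2026), a different criterion from success with probability $1-\delta$ on a fixed log. Vera-Sigüenza & Esposito (2026) give finite-sample bounds for general composite hypotheses. Vaswani et al. (2022) give worst-case rates for finding one good constrained policy.

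**Borrowed ideas.** Lemma S1 applies the idea of value equivalence (Grimm et al., 2020) to a counterexample policy and a dual solution. Lemma S2(a) is the duality of empirical likelihood (Owen, 2001; Honda & Takemura, 2010). Counting sign patterns follows Warren (1968) and Goldberg & Jerrum (1995). Thresholding to adapt to sparse evidence appears in Fan (1996). The priors of Lemma S4 follow Juditsky & Nemirovski (2002). Blanchard et al. (2018) used such priors to test a Gaussian orthant, with the same $\log^3$ loss. We embed their argument in MDPs where every row is unknown.

**Hardness.** Wiesemann et al. (2013) and Song & Marrero (2026) prove hardness of verification over a supplied uncertainty set. Theorem 4.4 covers every statistical procedure, whether or not it forms such a set, and allows any polynomial loss in data.

## B Theory and Proofs

For a distribution $p$ and a vector $u$, write $pu=\sum_ip_iu_i$. Logarithms and powers of vectors act coordinatewise. Pinsker's and Jensen's inequalities give, for any distributions $R,p,q$,

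$$\mathrm{KL}(R\|p)+\mathrm{KL}(R\|q)\ \ge\ \max\Big\{\mathrm{TV}(p,q)^2,\ -2\log\sum_i\sqrt{p_iq_i}\Big\}. \tag{2}$$

We use two published results.

- **Minimax** (Sion, 1958). Let $f$ be real and continuous on $X\times Y$, convex in its first argument and concave in its second. If $X$ is compact and convex and $Y$ is convex, then $\min_X\sup_Yf=\sup_Y\min_Xf$.
- **Sign patterns** (Warren, 1968, in the form of Goldberg & Jerrum, 1995). For $p\ge D$, a list of $p$ real polynomials of degree at most 2 in $D$ variables takes at most $(16ep/D)^D$ sign patterns in $\{-,0,+\}^p$. Padding the list gives the bound $(16ep)^D$ for all $p,D\ge1$.

### B.1 Theorem 4.1: instance-optimal certification

The proof places each insufficient kernel in a convex subset of $\mathcal Q$, dualizes the divergence to that subset, and bounds the resulting likelihood ratios uniformly.

**Lemma S1 (Four functions witness insufficiency).** *For each $Q\in\mathcal Q$ there are $v_1,\dots,v_4\in\mathbb R^S$ with the following property. Let $W_z\subseteq\mathbb R^{m_z}$ be spanned by the constants and the vectors $v_j(\mathrm{next}(s,a,\cdot))$ with $j\le4$ and $z(s,a)=z$. Let $\mathcal C_z$ be the set of distributions $q'$ with $q'u=Q_zu$ for all $u\in W_z$. Then $\prod_z\mathcal C_z\subseteq\mathcal Q$ and $\dim W_z\le5k_z$.*

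*Proof.* Let $\pi$ be acceptable under $Q$ and violate $\phi$. Let $v_1,v_2,v_3$ be its normalized value functions for $r,c_\psi,c_\phi$. The occupancy linear program for $V^Q_\psi$ is feasible and bounded. Strong duality gives $\lambda\ge0$ and $v_4$ with $\mu_0v_4+\lambda d=V_\psi^Q$ and

$$v_4(s)\ \ge\ (1-\gamma)(r-\lambda c_\psi)(s,a)+\gamma\,Q(\cdot\mid s,a)\,v_4\qquad\text{for all }(s,a).$$

Any $Q'\in\prod_z\mathcal C_z$ gives each $v_j$ the same one-step expectations as $Q$. Thus $v_1,v_2,v_3$ solve the Bellman equations of $\pi$ under $Q'$, and the return and both costs of $\pi$ are unchanged. The pair $(\lambda,v_4)$ remains dual feasible, so $V^{Q'}_\psi\le V^Q_\psi$. Hence $\pi$ is still acceptable and still violates $\phi$. Finally, $\dim W_z\le\min\{m_z,4\ell_z+1\}\le5k_z$. ∎

**Lemma S2 (Duality in one row).** *Let $p,q$ be distributions on a finite set and $W$ a subspace containing the constants. Let $\mathcal C$ be the set of distributions that agree with $q$ on $W$, and let $\mathcal U=\{u\in W:u>0,\ qu=1\}$.*

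*(a) For every distribution $R$, $\ \min_{q'\in\mathcal C}\mathrm{KL}(R\|q')=\sup_{u\in\mathcal U}R\log u$.*

*(b) For $\tau>0$, $\ \inf_{R,\,q'\in\mathcal C}\{\mathrm{KL}(R\|p)+\tau\,\mathrm{KL}(R\|q')\}=\sup_{u\in\mathcal U}\{-\log p(u^{-\tau})\}$.*

*Proof.* Coordinatewise maximization gives $\mathrm{KL}(R\|q')=\sup_{u>0}\{R\log u+1-q'u\}$. Linear programming duality gives $\max_{q'\in\mathcal C}q'u=\min\{q\tilde u:\tilde u\in W,\ \tilde u\ge u\}$. Therefore

$$\begin{aligned}
\min_{q'\in\mathcal C}\mathrm{KL}(R\|q')&=\sup_{u>0}\Big\{R\log u+1-\max_{q'\in\mathcal C}q'u\Big\}&&\text{[minimax]}\\
&=\sup_{u\in W,\,u>0}\{R\log u+1-qu\}&&\text{[replace $u$ by $\tilde u$]}\\
&=\sup_{u\in\mathcal U}R\log u&&\text{[optimize the scale of $u$].}
\end{aligned}$$

For (b), restrict $R$ to the support of $p$, substitute (a), and apply the minimax theorem again. The Gibbs identity $\min_R\{\mathrm{KL}(R\|p)+\tau R\log u\}=-\log p(u^{-\tau})$ completes the proof. ∎

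**Lemma S3 (Uniform bound on likelihood ratios).** *Let the log be drawn from any dynamics $P$. There is an event $\mathcal E$ of probability at least $1-\delta/2$ with two properties.*

*(a) On $\mathcal E$, $N_z\mathrm{KL}(\widehat P_z\|P_z)\le Mx$ for every $z$.*

*(b) Fix a nonempty $T\subseteq\mathcal Z$, nonzero reals $(\tau_z)_{z\in T}$, and polynomials $u_{zi}$ of degree at most 2 on $\mathbb R^D$, $D\ge1$. Let $\mathcal G$ consist of the arrays $g_z=u_z(\theta)^{\tau_z}$, $z\in T$, over those $\theta$ with $u_z(\theta)>0$ and $P_zg_z=1$ for all $z\in T$. Then for every real $y$,*

$$\Pr\Big(\mathcal E\cap\Big\{\exists g\in\mathcal G:\ \sum_{z\in T}N_z\widehat P_z\log g_z\ge y\Big\}\Big)\le B^{2D}e^{1-y}.$$

*Proof.* For an entry $\alpha=(z,i)$, let $Y_\alpha$ be its count and $\lambda_\alpha=N_zP_z(i)$. Put

$$f_\alpha(g,Y)=Y\log g-\lambda_\alpha(g-1),\qquad f_\alpha^*(Y)=\sup_{g>0}f_\alpha(g,Y)=Y\log\frac Y{\lambda_\alpha}-Y+\lambda_\alpha.$$

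For a positive array $g$, let $\Lambda(g)=\sum_\alpha f_\alpha(g_\alpha,Y_\alpha)$, with unspecified entries of $g$ set to 1. For each fixed $g$, normalized or not,

$$\mathbb E\,e^{\Lambda(g)}=\prod_z\big[(P_zg_z)\,e^{1-P_zg_z}\big]^{N_z}\le1. \tag{3}$$

For $g\in\mathcal G$, the sum in (b) equals $\Lambda(g)$.

*The event.* Call an integer $Y\ge0$ *ordinary* for $\alpha$ if $f_\alpha^*(Y)\le x$. Let $\mathcal E$ be the event that every count is ordinary. Let $Y^+$ be the least non-ordinary integer above $\lambda_\alpha$. Some $g>1$ has $f_\alpha(g,Y^+)>x$, and then $f_\alpha(g,Y)>x$ for all $Y\ge Y^+$. By (3) and Markov's inequality, $\Pr(Y_\alpha\ge Y^+)\le e^{-x}$. The lower tail is treated in the same way with $g<1$. Hence $\Pr(\mathcal E^c)\le2Me^{-x}=\delta/2$. Part (a) follows from $N_z\mathrm{KL}(\widehat P_z\|P_z)=\sum_if_{zi}^*(Y_{zi})$.

*A grid whose size does not depend on $n$.* Fix $\alpha$, and let $\underline Y$ and $\overline Y$ be its smallest and largest ordinary integers. For integers $j\ge0$, define the deterministic points

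$$t_j=\min\{g\ge1:f_\alpha(g,\overline Y)=j/M\},\qquad t_j'=\max\{g\in(0,1]:f_\alpha(g,\underline Y)=j/M\},$$

whenever the sets are nonempty. We have $t_0=t_0'=1$. By continuity, the $t_j$ increase and the $t_j'$ decrease. Only $j\le Mx$ can occur, so there are at most $3Mx$ points.

Round $g>0$ toward 1 to the first grid point reached, and call it $\tilde g$. Suppose that $g\ge1$ and $\tilde g=t_j$. The intermediate value theorem gives $f_\alpha(g,\overline Y)<(j+1)/M$. The difference $f_\alpha(g,Y)-f_\alpha(\tilde g,Y)$ is nondecreasing in $Y$, so it is at most $1/M$ for every ordinary $Y$. For $g\le1$ the difference is nonincreasing in $Y$, and the same argument applies with $\underline Y$. Rounding all entries therefore gives $\Lambda(\tilde g)\ge\Lambda(g)-1$ on $\mathcal E$.

*Few rounded arrays occur.* The rounding of $g\in\mathcal G$ is determined by the signs of $u_{zi}(\theta)-t^{1/\tau_z}$, where $t$ ranges over the grid of entry $(z,i)$. These are at most $3M^2x$ polynomials of degree at most 2. There are thus at most $(48eM^2x)^D\le B^{2D}$ rounded arrays. By (3), each has $\Lambda(\tilde g)\ge y-1$ with probability at most $e^{1-y}$. A union bound proves (b). ∎

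**Proof of Theorem 4.1(a).** Let the log be drawn from $Q\in\mathcal Q$, and take $W_z$ and $\mathcal C_z$ from Lemma S1. These sets are not random. Let $Q'_z$ minimize $\mathrm{KL}(\widehat P_z\|\cdot)$ over $\mathcal C_z$, with $Q'_z=Q_z$ on unsampled rows. Then $Q'\in\mathcal Q$.

If (1) holds, the rows with a positive bracket at $Q'$ form a nonempty set $T$ with

$$\sum_{z\in T}N_z\mathrm{KL}(\widehat P_z\|Q'_z)>L+11k(T)\iota .$$

By Lemma S2(a), there are positive $u_z\in W_z$ with $Q_zu_z=1$ for which $\sum_{z\in T}N_z\widehat P_z\log u_z$ exceeds the same threshold. These arrays are linear in at most $5k(T)$ parameters. Apply Lemma S3 under $Q$ with all $\tau_z=1$:

$$\begin{aligned}
\Pr(\text{certify})&\le\frac\delta2+\sum_{T\ne\emptyset}B^{10k(T)}\,e\,\delta\,B^{-11k(T)}&&\text{[union over $T$]}\\
&\le\frac\delta2+e\delta\big((1+1/B)^{M}-1\big)&&[k(T)\ge|T|,\ |\mathcal Z|\le M]\\
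&\le\frac\delta2+e\delta(e^{1/12}-1)\ <\ \delta&&[B\ge12M].\qquad∎
\end{aligned}$$

**Proof of Theorem 4.1(b).** We may assume $k\le k(\mathcal Z)\le M$. Put $y=L+16(\sigma+k)\iota$, so that $nC_k^\star\ge y$. Work on the event $\mathcal E$ for $P$, and suppose that (1) fails.

Choose $Q\in\mathcal Q$ at which the sum in (1) is at most $L+1$. Take its sets $W_z$ and $\mathcal C_z$ from Lemma S1; these now depend on the log. With $a_z=N_z\mathrm{KL}(\widehat P_z\|Q_z)$,

$$\sum_{z\in T}a_z\le L+1+11k\iota\le B^2\qquad\text{whenever }k(T)\le k. \tag{4}$$

The last inequality uses $L+1\le x\le B/12$, $k\le B/12$ and $\iota\le B$.

*Project each row.* For a sampled row, let $(R_z,Q'_z)$ attain

$$b_z=\min\big\{N_z\mathrm{KL}(R\|P_z):\ q'\in\mathcal C_z,\ N_z\mathrm{KL}(R\|q')\le a_z+1/M\big\}, \tag{5}$$

where the variables are the distributions $R$ and $q'$. The pair $(\widehat P_z,Q_z)$ is strictly feasible and has objective at most $Mx$. The minimum exists by compactness and lower semicontinuity. On unsampled rows put $R_z=Q_z'=Q_z$.

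By Lemma S1, $Q'\in\mathcal Q$. By (4), $nK_{(k)}(R\|Q')\le L+2+11k\iota<y$. The definition of $C_k^\star$ then forces $nK_{(k)}(R\|P)\ge y$. So some nonempty set $T$ of sampled rows satisfies

$$k(T)\le k,\qquad\sum_{z\in T}b_z\ge y .$$

*Turn the projection into a likelihood ratio.* Fix $z\in T$. Problem (5) is convex and strictly feasible on the convex domain where both divergences are finite. It has a Lagrange multiplier $\tau_z^*\ge0$ such that, throughout this domain,

$$N_z\mathrm{KL}(R\|P_z)+\tau^*_z\big(N_z\mathrm{KL}(R\|q')-a_z-1/M\big)\ge b_z .$$

Evaluating at $(\widehat P_z,Q_z)$ and using $b_z\ge0$ gives $\tau_z^*\le M^2x$. Let $\tau_z$ be the least multiple of $B^{-2}$ strictly above $\tau^*_z$. Then $0<\tau_z\le B^2$, so $\tau_z$ lies in a fixed set of $B^4$ values. Moreover,

$$N_z\inf_{R,\,q'\in\mathcal C_z}\{\mathrm{KL}(R\|P_z)+\tau_z\mathrm{KL}(R\|q')\}\ \ge\ b_z+\tau_z^*a_z\ \ge\ b_z+\tau_za_z-a_z/B^2 .$$

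Lemma S2(b) supplies a positive $u_z\in W_z$ with $Q_zu_z=1$ and

$$-N_z\log P_z(u_z^{-\tau_z})\ \ge\ b_z+\tau_za_z-a_z/B^2-1/M .$$

Lemma S2(a) gives $N_z\widehat P_z\log u_z\le a_z$. Set $g_z=u_z^{-\tau_z}/P_z(u_z^{-\tau_z})$, so that $P_zg_z=1$. Combining the last two inequalities and using (4),

$$\sum_{z\in T}N_z\widehat P_z\log g_z\ \ge\ \sum_{z\in T}\big(b_z-a_z/B^2-1/M\big)\ \ge\ y-2 .$$

*The ratio belongs to a small fixed family.* We have $g_z=\bar u_z^{-\tau_z}$, where $\bar u_z\in W_z$ is a positive multiple of $u_z$. If $M\le|S|$, take all entries of $\bar u$ as parameters; there are at most $\sigma$ of them. Otherwise take the $4\sigma$ entries of $v_1,\dots,v_4$, together with the following for each $z\in T$:

- the $m_z=k_z$ entries of $\bar u_z$, if $m_z\le\ell_z$;
- its $4\ell_z+1\le5k_z$ coefficients in the spanning set of $W_z$, if $m_z>\ell_z$.

In either case $\bar u$ is a value of a polynomial map of degree at most 2 in at most $4\sigma+5k$ variables. This map depends only on $T$.

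*Union bound.* There are at most $M^k\le B^k$ choices of $T$, and at most $B^{4k}$ choices of exponents for each. Lemma S3(b), applied with exponents $-\tau_z$, gives

$$\Pr(\text{not certify})\le\frac\delta2+B^{5k}\,B^{8\sigma+10k}\,e^{3-y}=\frac\delta2+e^3\delta B^{-8\sigma-k}\le\delta .$$

The final claim is the case $k=|S||A|$. ∎

### B.2 Theorem 4.2: the lower bounds

**Proof of (a).** Fix $Q\in\mathcal Q$ and dynamics $R$. If the procedure certifies with probability at least $1/2$ under $R$, data processing gives $nK_{\mathcal Z}(R\|Q)\ge\mathrm{kl}(1/2,\delta)$. Otherwise it gives $nK_{\mathcal Z}(R\|P)\ge\mathrm{kl}(1/2,1-\delta)=\mathrm{kl}(1/2,\delta)$. Take the infimum over $Q$ and $R$. ∎

**Proof of (b).** For a fixed problem, $\iota=o(L)$ as $\delta\to0$. Theorem 4.1 therefore bounds the upper limit by $1/C^\star$.

For the lower limit, fix $\eta>0$. Choose $Q\in\mathcal Q$ and $R$ with both weighted divergences at most $C^\star+\eta$. Under $R$, the log-likelihood ratios of the log for $R$ against $P$ and for $R$ against $Q$ have means at most $n(C^\star+\eta)$. Their variances are at most $nv$ for a constant $v>0$.

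By Chebyshev's inequality, both ratios are at most $y=n(C^\star+\eta)+2\sqrt{nv}$ with $R$-probability at least $1/2$. Changing measure on that event,

$$2\delta\ \ge\ \Pr\nolimits_P(\text{not certify})+\Pr\nolimits_Q(\text{certify})\ \ge\ \tfrac12e^{-y}.$$

Thus $\liminf_{\delta\to0} n^\star/L\ge1/(C^\star+\eta)$. Let $\eta\downarrow0$. ∎

For part (c) we use two priors that the log cannot distinguish.

**Lemma S4 (Indistinguishable priors).** *Let $t\ge1$ be an integer, $\bar N\ge t$ and $\theta_*=(2^{12}t^3\bar N)^{-1/2}$. There are laws $\nu_0$ on $[-1/4,0]$ and $\nu_1$ on $[-1/4,0]\cup\{\theta_*\}$, with $\nu_1(\{\theta_*\})\ge15/16$, that have the following property.*

*Let $N'$ be a random sample size, independent of $\theta$, with $\mathbb E\binom{N'}j\le\bar N^j/j!$ for all $j$. Draw $\theta$ from a prior and then $N'$ independent signs with mean $\theta$. The total variation distance between the laws of the signs under the two priors, given $N'$, has expectation at most $2^{-t}$.*

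*Proof.* Let $\omega_j=\cos(j\pi/t)$ for $0\le j\le t$, and let $\omega=1+1/(8t^2)\le\cosh(1/(2t))$. Lagrange interpolation gives weights $l_j$ of sign $(-1)^j$ such that $f(\omega)=\sum_jl_jf(\omega_j)$ for all polynomials of degree at most $t$. Taking $f=1$ gives $\sum_jl_j=1$. Taking the Chebyshev polynomial of degree $t$ gives $\sum_j|l_j|\le\cosh(1/2)<17/15$.

Consider the measure with masses $l_j$ at the even nodes, and the measure with masses $|l_j|$ at the odd nodes and mass 1 at $\omega$. They have equal moments through order $t$, and their common total mass is below $16/15$. Normalize them and apply the map $s\mapsto b(s-1)/2$, where $b=\sqrt{t/(16\bar N)}\le1/4$. This gives $\nu_0$ and $\nu_1$, supported in $[-b,b]$, and sends $\omega$ to $\theta_*$.

Relative to uniform signs, the sample has density $\int\prod_i(1+\theta X_i)\,d\nu(\theta)$. Products of distinct signs are orthonormal, and the $j$th moments of the priors differ by at most $2b^j$. By the Cauchy–Schwarz and Jensen inequalities, the expected distance is at most

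$$\Big(\sum_{j>t}\mathbb E\tbinom{N'}jb^{2j}\Big)^{1/2}\le\Big(\sum_{j>t}\frac{(t/16)^j}{j!}\Big)^{1/2}\le\Big(\sum_{j>t}4^{-j}\Big)^{1/2}\le2^{-t}.\qquad∎$$

We also use a standard identity. If $c_\psi\equiv0$ and $v$ is the normalized optimal value function under $Q$, telescoping gives

$$V^Q_\psi-J^Q_r(\pi)=\mathbb E^Q_\pi\sum_{j\ge0}\gamma^j\,\mathrm{gap}(s_j,a_j), \tag{6}$$

where $\mathrm{gap}(s,a)=v(s)-(1-\gamma)r(s,a)-\gamma Q(\cdot\mid s,a)v\ge0$.

**Proof of (c).** Put $t=\lceil\log_2(8|S||A|)\rceil$. Each construction below has kernels $P^\theta$ indexed by $J\le|S||A|$ coordinates. We draw the coordinates independently, either all from $\nu_0$ or all from $\nu_1$. Conditioning on the sample sizes and summing Lemma S4 over coordinates shows that the two laws of the log are within $J2^{-t}\le1/8$ in total variation.

Call $\theta$ *high* if at least half of its coordinates equal $\theta_*$. By Markov's inequality, this has probability at least $7/8$ under $\nu_1^{\otimes J}$.

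*Construction for $k\ge|S|$.* Take $\gamma=1/5$, two states $+$ and $-$ with rewards 1 and 0, and $m=|S|-2$ decision states on which $\mu_0$ is uniform. Under $P^\theta$ the states $\pm$ are absorbing, and a decision state $s$ has these actions.

| Action | Reward | Next state under $P^\theta$ |
|---|---|---|
| $0$ | $0$ | $+$ |
| $1$ | $3/8$ | $-$ |
| $a\ge2$ | $1/4$ | $+$ with probability $(1+\theta_{sa})/2$, otherwise $-$ |

Here $J=m(|A|-2)\ge|S||A|/9$ and $\bar N=N$. Let $c_\psi\equiv0$. Let $c_\phi$ be 0 on the nonzero actions of decision states and 1 elsewhere. With $y_0=1-1/(2m)$, set

$$d=\tfrac45y_0+\tfrac15,\qquad\varepsilon=\tfrac1{10}\big(y_0+\tfrac{\theta_*}{4m}\big).$$

If $\theta\le0$ coordinatewise, action 1 is optimal and action 0 has gap $1/10$. Playing action 0 with probability $10\varepsilon$, and action 1 otherwise, is acceptable and violates $\phi$. So $P^\theta\in\mathcal Q$.

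*Every insufficient kernel is far from a high one.* Let $Q\in\mathcal Q$ be an arbitrary tabular kernel. Its optimal value satisfies $0\le v\le1$ and $v(+)\ge4/5$, while $v\le1/2$ at all other states. Thus $v$ is largest at $+$. Let

$$\vartheta_s=\max\Big\{0,\ \max_{a\ge2}\big(2Q(+\mid s,a)-1\big)\Big\}.$$

At a decision state, action 0 has value at most $v(+)/5$ and action 1 has value at least $3/10$. An action $a\ge2$ has value at least $\big(1+Q(+\mid s,a)v(+)\big)/5$. Consequently $\mathrm{gap}(s,0)\ge(1+\vartheta_s)/10$.

Let $\pi$ be acceptable under $Q$ and violate $\phi$, and put $y_s=\pi(0\mid s)$. Since $J^Q_{c_\phi}(\pi)\le\frac4{5m}\sum_sy_s+\frac15$, we get $\frac1m\sum_sy_s>y_0$. In particular every $y_s>1/2$. By (6),

$$\frac1m\sum_sy_s(1+\vartheta_s)\le y_0+\frac{\theta_*}{4m}.$$

Hence $\sum_sy_s\vartheta_s<\theta_*/4$, and every $\vartheta_s<\theta_*/2$.

For high $\theta$, at least $J/2$ rows of $P^\theta$ are therefore at total variation distance at least $\theta_*/4$ from the corresponding rows of $Q$. By (2), $nC^\star(P^\theta)\ge JN\theta_*^2/64$. Since $K_{(k)}\ge\frac k{|S||A|}K_{\mathcal Z}$,

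$$nC^\star_k(P^\theta)\ge\frac{k}{9\cdot2^{18}\,t^3}.$$

A $1/4$-sound procedure certifies with probability at most $1/4$ under the prior $\nu_0^{\otimes J}$, and so at most $3/8$ under $\nu_1^{\otimes J}$. Some high $\theta$ is then certified with probability at most $(3/8)/(7/8)<1/2$.

*Construction for $k<|S|$.* Take $\gamma=1/2$, $r\equiv c_\psi\equiv0$ and $J=m=\lfloor(|S|-2)/2\rfloor\ge|S|/5$. The states are an initial state, pairs $i^+,i^-$ for $i\le m$, and one or two further states. Under $P^\theta$, action 0 at the initial state leads to $i^\pm$ with probability $(1\pm\theta_i)/(2m)$. Call this row $z_0$. Every other row leads to one fixed further state. The number of draws landing in pair $i$ is $\mathrm{Bin}(N,1/m)$, so Lemma S4 applies with $\bar N=N/m$.

There is one competing reading for each $H\subseteq\{1,\dots,m\}$. Define a function $c_H$ on states by $c_H(i^+)=1$ and $c_H(i^-)=0$ for $i\in H$, by $c_H(i^\pm)=1/2$ for $i\notin H$, and by $c_H=1$ elsewhere. The reading charges $c_H(s)$ in state $s$, except that nonzero actions at the initial state are free. Set $d=7/8+\theta_*/32$.

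Under any $Q$, every policy has cost at most $\frac34+\frac14Q_{z_0}c_H$. Under $P^\theta$, playing action 0 attains this bound, and

$$P^\theta_{z_0}c_H=\frac12+\frac1{2m}\sum_{i\in H}\theta_i .$$

Thus $P^\theta\in\mathcal Q$ for high $\theta$. Also, every $Q\in\mathcal Q$ has $Q_{z_0}c_H>\frac12+\theta_*/8$ for some $H$. For $\theta\le0$ this gives $\mathrm{TV}(P^\theta_{z_0},Q_{z_0})\ge\theta_*/8$, and (2) yields

$$nC_k^\star(P^\theta)\ge\frac{N\theta_*^2}{128}=\frac m{2^{19}t^3}.$$

A $1/4$-sound procedure certifies with probability at most $1/4+1/8$ under $\nu_1^{\otimes J}$, and so at most $1/2$ under $\nu_0^{\otimes J}$. Some $\theta\le0$ is then certified with probability at most $1/2$.

The two constructions prove (c), because $\max\{|S|,k\}\ge(|S|+k)/2$. ∎

### B.3 Corollary 4.3: the margin law

Put $\Delta=\kappa\varepsilon\zeta/7$ and $\xi=(1-\gamma)\Delta^2/2$. By Theorem 4.1 with $k=1$, it suffices to show that $C_1^\star\ge w_{\min}\xi$. Suppose that $K_{(1)}(R\|P)$ and $K_{(1)}(R\|Q)$ are both at most $w_{\min}\xi$. We show that $Q\notin\mathcal Q$.

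*All policy values are close.* By (2), every row has affinity $\sum_i\sqrt{P_z(i)Q_z(i)}\ge e^{-\xi}$. Under any policy, the two laws of the trajectory through $(s_j,a_j)$ then have affinity at least $e^{-j\xi}$, by induction on $j$. Their total variation distance is at most $\sqrt{1-e^{-2j\xi}}\le\sqrt{2j\xi}$. For every $f$ with values in $[0,1]$, Jensen's inequality gives

$$|J^P_f(\pi)-J^Q_f(\pi)|\le(1-\gamma)\sum_{j\ge0}\gamma^j\sqrt{2j\xi}\le\sqrt{2\xi/(1-\gamma)}=\Delta .$$

*Close values preserve sufficiency.* All mixtures below are of occupancy measures under $P$. Write $V=V^P_\psi$. Mix a constrained optimum with the strictly feasible policy, giving the latter weight $\beta$. The resulting policy $\pi_\beta$ has $J^P_{c_\psi}\le d-\beta\zeta$ and $J_r^P\ge V-\beta$. The policy $\pi_{\Delta/\zeta}$ is feasible under $Q$, so $V^Q_\psi\ge V-\Delta/\zeta-\Delta$. Any $\pi$ acceptable under $Q$ therefore satisfies

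$$J^P_{c_\psi}(\pi)\le d+\Delta,\qquad J^P_r(\pi)\ge V-\varepsilon-3\Delta/\zeta .$$

Mix $\pi$ with $\pi_{\varepsilon/2}$, giving the latter weight $\rho=6\Delta/(\varepsilon\zeta)=6\kappa/7$. Under $P$, the mixture has $\psi$-cost at most $d+\Delta-\rho\varepsilon\zeta/2\le d$. Its return is at least $V-\varepsilon-3\Delta/\zeta+\rho\varepsilon/2=V-\varepsilon$. It is thus acceptable, and $(1-\rho)J^P_{c_\phi}(\pi)\le d-\kappa$ for every $\phi\ne\psi$. Hence $J^Q_{c_\phi}(\pi)\le d-\kappa+\rho+\Delta\le d$. ∎

### B.4 Theorem 4.4: the computational barrier

We reduce from the NP-complete problem of deciding whether a graph with $m$ vertices and edge set $E$ has an independent set of size $h+1$, where $1\le h<m$.

*The problem.* We use rewards in $[-1,1]$; adding 1 makes them nonnegative without changing $\mathcal Q$. The states are an initial root, three states $+,-,o$, and a *coin* $i$ and a *chooser* $i'$ for each vertex. Let $|A|=m+|E|+2$ and $\beta=1/(m(2h+1))$. The kernel $P$ is as follows.

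- The states $+,-,o$ are absorbing.
- At a coin, every action leads to $+$ or $-$ with equal probability.
- At chooser $i'$, action 0 leads to coin $i$ and all other actions lead to $o$.
- At the root, action 0 leads to each chooser with probability $2\beta$, and otherwise to $o$.
- One other root action leads to $o$. For each vertex $i$, one root action leads to coin $i$ with probability $1/(2m)$, and otherwise to $o$. For each edge, one root action leads to the coin of a uniformly chosen endpoint.

The reward is $\pm1$ at $\pm$, is 1 on the nonzero root actions, and is 0 elsewhere. Let $c_\psi\equiv0$. Let $c_\phi$ be 0 on the nonzero root actions and 1 elsewhere. Writing $F$ for $F(|S||A|)$, take

$$N=10^8m^5|A|F^2\ \text{ draws per row},\qquad\xi=F/N,\qquad\tau=40\xi,\qquad d=\tfrac34,\qquad\varepsilon=\tfrac{1-\tau}4 .$$

Under any kernel, a policy that violates $\phi$ plays root action 0 with probability above $1/2$. By (6),

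$$Q\in\mathcal Q\quad\Longrightarrow\quad\mathrm{gap}(\text{root},0)<(1-\tau)/2. \tag{7}$$

The converse holds if $Q$ never returns to the root: play action 0 with probability slightly above $1/2$, and act optimally otherwise.

For $y\in\mathbb R^m$, define

$$G(y)=\max\Big\{0,\ \max_i\frac{y_i}{2m},\ \max_{ij\in E}\frac{y_i+y_j}2\Big\},\qquad\Phi(y)=G(y)-\beta\sum_i(y_i)_+ .$$

Suppose that $Q$ differs from $P$ only at the coins, whose optimal values are $y_i$. Then chooser $i'$ has value $(y_i)_+/2$, and $\mathrm{gap}(\text{root},0)=\frac12[1+\Phi(y)]_+$.

*A large independent set prevents certification.* Given an independent set of size $h+1$, put $y_i=\eta$ on it and $y_i=-\eta$ elsewhere, with $\eta=7m^2\tau$. Then

$$\Phi(y)=-\frac{\eta}{2m(2h+1)}<-\tau .$$

Let $Q$ send every action at coin $i$ to $+$ with probability $\frac12+y_i$ and to $-$ otherwise, and let it agree with $P$ elsewhere. Its coin values are $y_i$, so $Q\in\mathcal Q$. Also

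$$nK_{\mathcal Z}(Q\|P)\le4Nm|A|\eta^2=313600\,m^5|A|F^2/N<1/32 .$$

By Pinsker's inequality and soundness, the procedure certifies under $P$ with probability at most $1/4+1/8=3/8$.

*Otherwise the radius is large.* Suppose that every independent set has at most $h$ vertices. For any $y$, the set $\{i:y_i>G(y)\}$ is independent, and every $y_i\le2mG(y)$. Thus $\sum_i(y_i)_+\le(2h+1)mG(y)$, that is, $\Phi(y)\ge0$.

Let $R$ and $Q$ be arbitrary tabular kernels with $nK_{\mathcal Z}(R\|P)\le F$ and $nK_{\mathcal Z}(R\|Q)\le F$. In each row, Pinsker's inequality gives $\|P_z-Q_z\|_1\le3\sqrt\xi$. Since $R_z$ is supported on the support of $P_z$, data processing shows that $Q_z$ gives this support mass at least $e^{-\xi}\ge1-\xi$.

Let $v$ and $v^P$ be the optimal values under $Q$ and $P$. Both lie in $[-1,1]$, and contraction gives $\|v-v^P\|_\infty\le3\sqrt\xi$. The function $v^P$ vanishes at the coins, the choosers and $o$. These states contain the $P$-support of every row leaving the root, a chooser or $o$. For each such row,

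$$|(Q_z-P_z)v|\le3\sqrt\xi\cdot3\sqrt\xi+\xi=10\xi .$$

Put $y_i=v(i)$. The Bellman equations give $|v(o)|\le10\xi$, and then $|v(i')-(y_i)_+/2|\le10\xi$. At the root, the expected next value of action 0 is therefore at most $\beta\sum_i(y_i)_++20\xi$. That of some other action is at least $G(y)-20\xi$. Hence

$$\mathrm{gap}(\text{root},0)\ge\tfrac12\big(1+\Phi(y)-40\xi\big)\ge(1-\tau)/2 .$$

By (7), $Q\notin\mathcal Q$. This proves $nC^\star(P)\ge F$, so the procedure certifies under $P$ with probability at least $3/4$.

*The reduction.* The problem has polynomial size and $N$ is polynomial in $m$. A log can be sampled from the rational kernel $P$ in polynomial time, up to negligible error. Repeated runs of the procedure distinguish a certification probability of at most $3/8$ from one of at least $3/4$. This decides the independent set problem with bounded error, so $\mathrm{NP}\subseteq\mathrm{BPP}$. ∎
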